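# SHARP ERROR BOUNDS FOR THE ADAPTIVE PARAMETRIZED-BACKGROUND DATA-WEAK APPROACH WITH ARBITRARY BACKGROUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Adaptive Parametrized-Background Data-Weak (APBDW) estimate of a state from $M$ noisy point values, with update in $H^\tau(\Omega)$, $\Omega\subset\mathbb R^d$. For every background space of dimension $N$, we construct one sequence of observation centers such that, for all $M\ge N$, the $L^2$ error is at most $C(\sqrt{M/k}\,k^{-\tau/d}R+(M/k)\,\delta)$. Here $k=M-N+1$, $R$ is the distance of the state from the background, $\delta$ is the noise level, and $C$ is independent of $N$, $M$ and the background. We prove a companion bound for random noise. In the worst case over backgrounds, no choice of centers and estimator improves these bounds by more than a constant factor: this holds for all $M\ge N$ with perfect measurements, and for $k\ge\sqrt N$ with noisy ones.

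**Résumé.** Pour tout espace d'ébauche de dimension $N$, nous construisons une suite de points d'observation qui donne, pour tout $M\ge N$, des bornes d'erreur $L^2$ pour la méthode APBDW dont les constantes ne dépendent pas de cet espace. Ces bornes sont d'ordre optimal dans le pire des cas, pour tout $M\ge N$ sans bruit et pour $M-N+1\ge\sqrt N$ avec bruit.

**Mathematics Subject Classification.** 41A25, 62G08, 62K05, 65D15.

**Keywords and phrases:** variational data assimilation; sensor placement; optimal recovery; kernel methods.

## 1. Introduction

State estimation is the reconstruction of a field $u^{true}$ on a domain $\Omega\subset\mathbb R^d$ from measurements and from an imperfect mathematical model. Sensors are costly, and they are often installed a few at a time. It is thus important to know how many of them a given model requires, where they should go, and how much each additional one helps.

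We consider these questions for pointwise data $y_m=u^{true}(x_m)+\epsilon_m$, collected at the centers $\mathcal X_M=\{x_1,\dots,x_M\}$. The model is summarized by a background space $\mathcal Z_N$ of dimension $N$, typically a reduced basis space for a parametrized equation. The model error $R$ is the distance from $u^{true}$ to $\mathcal Z_N$ in $\mathcal U=H^\tau(\Omega)$, $\tau>d/2$.

The PBDW approach of Maday, Patera, Penn and Yano [16] estimates the state by an element of $\mathcal Z_N$ plus an update in $\mathcal U$. Taddei [21] introduced its regularized version, APBDW, with parameter $\xi>0$. For $|\epsilon_m|\le\delta$ and fill distance $h$, his main estimate [21, Proposition 3.1] is
$$\|u^{true}-u^\star_\xi\|_{L^2(\Omega)}^2\le C_{N,\mathcal X_M}\Big(h^{2\tau}\big(2R+\tfrac{\delta}{2\sqrt\xi}\big)^2+h^dM\big(\delta+\tfrac{\sqrt\xi}{2}R\big)^2\Big).\tag{1}$$
The interaction between background and sensors is contained in $C_{N,\mathcal X_M}$. The bound given in [21] for this constant involves the inverse of the smallest eigenvalue of a kernel matrix of size at least $N$. It therefore diverges with $N$ for every placement of the sensors. The estimate for random noise [21, Proposition 3.5] contains the same constant and an unevaluated trace.

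In this work, we construct for every $\mathcal Z_N$ a single sequence $x_1,x_2,\dots$ such that, for all $M\ge N$ and an explicit $\xi$,
$$\|u^{true}-u^\star_\xi\|_{L^2(\Omega)}\le C\Big(\sqrt{\tfrac Mk}\;k^{-\tau/d}\,R+\tfrac Mk\,\delta\Big),\qquad k=M-N+1.\tag{2}$$
The constant depends only on $\Omega$ and $\mathcal U$, and the estimator is the unweighted one of [21]. We also obtain explicit rates for random noise, and we do not require $\mathcal Z_N\subset\mathcal U$. Lower bounds for arbitrary centers and estimators show that the first term of (2) is sharp for all $M\ge N$, and that the noise terms are sharp for $k\ge\sqrt N$. We do not settle the noise terms for $k<\sqrt N$.

Several lines of work are related to ours. For fixed sensors, the optimality of PBDW and of its regularization is studied in [4, 12], and error bounds in terms of computable stability constants are given in [13, 17]. Greedy sensor placement based on the inf-sup constant is analyzed in [5]. Minimax rates with explicit dependence on the noise level, without a background, are determined in [9].

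The closest result is due to Chkifa, Dolbeault, Krieg and Ullrich [6, Corollaries 10 and 11]; see also [2, 10]. Applied to $\mathcal Z_N$ enriched by about $k/2$ functions, it yields the error $C\frac Mk(k^{-\tau/d}R+\delta)$ for a weighted least-squares method whose points and weights depend on $M$. For $M\ge2N$, the order in (2) was thus known for that method. For $M=N$, the factor $\sqrt N$ can also be obtained from volume sampling [8]. Estimate (2) improves the model-error term of [6] by the factor $\sqrt{M/k}$, reaches the optimal order in the whole range between these two cases, and does so with nested centers. As for noise, the lower bounds for subset selection in [1, 15] correspond to an amplification factor $\sqrt{M/k}$; we obtain $M/(k+\sqrt N)$.

Our construction combines volume sampling, an expected-determinant identity used by Marcus, Spielman and Srivastava [18], and the lower barrier of Batson, Spielman and Srivastava [3], whose versions for function spaces appear in [6, 10]. We apply the barrier to the regularized operator itself, so that no upper barrier is needed. We then show that one volume sample provides a starting point for the barrier at all scales simultaneously. The lower bounds use localized copies of the simplex example of [8, Proposition 3.2], and theorems of Szarek and Kashin on random matrices.

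Section 2 recalls the formulation. Section 3 states the upper and lower bounds. Section 4 constructs the centers and gives a data-driven choice of $\xi$. The remaining proofs are in Appendix A.

## 2. Formulation

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, scaled so that $|\Omega|=1$, and let $\|\cdot\|_0$ be the $L^2(\Omega)$ norm. Let $\mathcal U=H^\tau(\Omega)$ carry any inner product $(\cdot,\cdot)$ whose norm $\|\cdot\|$ is equivalent to the usual one. For $M\ge N\ge1$ we write
$$s:=\tau/d>1/2,\qquad k:=M-N+1.$$
Positive constants $c,C$ may change from line to line and depend only on $\Omega$, $\tau$ and $(\cdot,\cdot)$. We use the classical estimate for the widths of Sobolev embeddings [11]: there is $C_\star$ such that, for each $i\ge1$,
$$\|u\|_0^2\le C_\star\, i^{-2s}\|u\|^2\quad\text{on a subspace of }\mathcal U\text{ of codimension less than }i.\tag{3}$$

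The background $\mathcal Z_N$ is any $N$-dimensional subspace of $C(\Omega)\cap L^2(\Omega)$, with $L^2$-orthonormal basis $\zeta_1,\dots,\zeta_N$. On $\mathcal V:=\mathcal Z_N+\mathcal U$ we define the model error
$$|u|_N:=\min\{\|u-z\|:\ z\in\mathcal Z_N,\ u-z\in\mathcal U\}.$$
We extend the inner product to $\mathcal V$ by giving a complement of $\mathcal Z_N\cap\mathcal U$ in $\mathcal Z_N$ any inner product, and declaring it orthogonal to $\mathcal U$. Then $\mathcal Z_N^\perp\subset\mathcal U$ and $|u|_N=\|Pu\|$, where $P$ is the orthogonal projection of $\mathcal V$ onto $\mathcal Z_N^\perp$.

Let $K_x\in\mathcal V$ represent evaluation at $x$, and let $(K_x\otimes K_x)u=u(x)K_x$. We set
$$Q_M:=\sum_{m=1}^MK_{x_m}\otimes K_{x_m},\qquad B:=\int_\Omega K_x\otimes K_x\,dx .$$
The operator $B$ is injective and of trace class, and $(Bu,u)=\|u\|_0^2$.

We call a bounded self-adjoint operator $A$ on $\mathcal V$ coercive if $A\ge aI$ for some $a>0$. For such $A$, the eigenvalues of $A^{-1/2}BA^{-1/2}$ and their sum are
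$$t_i(A)=\max_{\dim E=i}\ \min_{u\in E\setminus\{0\}}\frac{\|u\|_0^2}{(Au,u)},\qquad \Phi(A):=\sum_{i\ge1}t_i(A)=\operatorname{tr}(A^{-1}B).\tag{4}$$
If $A'\ge aA$ with $a>0$, then $t_i(A')\le t_i(A)/a$. If $\ell>-1/t_1(A)$, then $A+\ell B$ is coercive and
$$t_i(A+\ell B)=\frac{t_i(A)}{1+\ell\, t_i(A)}.\tag{5}$$

**Lemma 2.1.** *There are $\psi_1,\psi_2,\ldots\in\mathcal V$ such that $\{\zeta_n\}\cup\{\psi_i\}$ is $L^2$-orthonormal, has dense span in $\mathcal V$, and satisfies $(P\psi_i,\psi_j)=\delta_{ij}/\nu_i$ with $0<\nu_i\le C_\star i^{-2s}$. Moreover, for $\xi>0$,*
$$\Phi(B+\xi P)\le N+C\xi^{-1/(2s)}.\tag{6}$$

*Proof.* Let $\mathcal W$ be the $L^2$-orthogonal complement of $\mathcal Z_N$ in $\mathcal V$. Since $P:\mathcal W\to\mathcal Z_N^\perp$ is an isomorphism, $|\cdot|_N$ is an equivalent Hilbert norm on $\mathcal W$. For $w\in\mathcal W$ we have $Pw-w\in\mathcal Z_N$, hence $\|w\|_0\le\|Pw\|_0$. By (3), $\|w\|_0^2\le C_\star i^{-2s}|w|_N^2$ on a subspace of $\mathcal W$ of codimension less than $i$. The spectral theorem for the $L^2$ inner product on $(\mathcal W,|\cdot|_N)$ gives the $\psi_i$ and $\nu_i$.

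The operator $B+\xi P$ is nonnegative, injective, and a compact perturbation of $\xi I$, so it is coercive. Its quadratic form is diagonal in this system, and
$$\Phi(B+\xi P)=N+\sum_i\frac1{1+\xi/\nu_i}\le N+\int_0^\infty\min\{1,C_\star t^{-2s}/\xi\}\,dt .$$
This gives (6). □

### 2.2. APBDW statement

Given $\xi>0$, the APBDW estimate is
$$u^\star_\xi:=\arg\min_{u\in\mathcal V}\ \xi\,|u|_N^2+\frac1M\sum_{m=1}^M(u(x_m)-y_m)^2.\tag{7}$$
For $\mathcal Z_N\subset\mathcal U$ this is [21, (2)]. In general, it is the two-field statement [21, (10)] written for the sum of background and update.

### 2.3. Well-posedness and stability

We call $\mathcal X_M$ *unisolvent* if no nonzero element of $\mathcal Z_N$ vanishes on it.

**Proposition 2.2.** *Let $\mathcal X_M$ be unisolvent and $u^{true}\in\mathcal V$. Then $A_\xi:=M\xi P+Q_M$ is coercive, problem (7) has a unique solution, and*
$$\|u^{true}-u^\star_\xi\|_0^2\le t_1(A_\xi)\Big(M\xi\,|u^{true}|_N^2+\sum_{m=1}^M\epsilon_m^2\Big).\tag{8}$$
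*If the $\epsilon_m$ are uncorrelated and centered, with variance at most $\sigma^2$, then $u^\star_\xi-u^{true}=b_\xi+w_\xi$, where $b_\xi$ is deterministic, $w_\xi$ is linear in the noise, and*
$$\|b_\xi\|_0^2\le M\xi\,t_1(A_\xi)\,|u^{true}|_N^2,\qquad \mathbb E\|w_\xi\|_0^2\le\sigma^2\Phi(A_\xi).\tag{9}$$

*Proof.* The operator $A_\xi$ is nonnegative, injective, and a finite-rank perturbation of $M\xi I$, so it is coercive. The minimizer solves $A_\xi u^\star_\xi=\sum_my_mK_{x_m}$. Thus $e=u^\star_\xi-u^{true}$ satisfies
$$A_\xi e=\sum_m\epsilon_mK_{x_m}-M\xi Pu^{true}.$$
Testing with $e$ and applying the Cauchy–Schwarz inequality gives $(A_\xi e,e)\le M\xi|u^{true}|_N^2+\sum_m\epsilon_m^2$, and hence (8).

Set $w_\xi=\sum_m\epsilon_mA_\xi^{-1}K_{x_m}$. The bound for $b_\xi$ is (8) with zero noise. Since $Q_M\le A_\xi$,
$$\mathbb E\|w_\xi\|_0^2\le\sigma^2\operatorname{tr}(BA_\xi^{-1}Q_MA_\xi^{-1})\le\sigma^2\Phi(A_\xi).\qquad\square$$

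## 3. Error analysis

As in [21], we treat deterministic noise (scattered data approximation) and random noise (fixed-design regression). The reference value of the regularization parameter is
$$\xi_\star:=k^{1-2s}/M .$$
It depends neither on the noise level nor on the model error.

### 3.1. *A priori* error analysis

#### 3.1.1. *Scattered data approximation*

The following is the main result of the paper.

**Proposition 3.1.** *For every background $\mathcal Z_N$ there is a sequence of distinct points $x_1,x_2,\ldots\in\Omega$ such that, for every $M\ge N$, the set $\mathcal X_M=\{x_1,\dots,x_M\}$ is unisolvent and the following holds. If $u^{true}\in\mathcal V$ and $\frac1M\sum_m\epsilon_m^2\le\delta^2$, then for every $\xi>0$*
$$\|u^{true}-u^\star_\xi\|_0\le C\,\frac Mk\,\max\Big\{1,\sqrt{\xi_\star/\xi}\Big\}\Big(\sqrt\xi\,|u^{true}|_N+\delta\Big).\tag{10}$$
*In particular,*
$$\|u^{true}-u^\star_{\xi_\star}\|_0\le C\Big(\sqrt{\frac Mk}\;k^{-s}\,|u^{true}|_N+\frac Mk\,\delta\Big).\tag{11}$$
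*The constant $C$ is independent of $N$, $M$ and $\mathcal Z_N$.*

The sequence is constructed in section 4.1, and the proof is completed in Appendix A.1.

**Remark 3.2.** The constant in (1) is the smallest one for which
$$\|u\|_0^2\le C_{N,\mathcal X_M}\Big(h^{2\tau}|u|_N^2+h^d\sum_mu(x_m)^2\Big)\quad\text{for all }u.$$
Any $M$ points satisfy $h\ge cM^{-1/d}$. Proposition 4.1 below therefore gives $C_{N,\mathcal X_M}\le C(M/k)^{1+2s}$ for our centers. For $M\ge2N$ this is bounded, and (11) becomes $C(M^{-s}|u^{true}|_N+\delta)$. The multiplicative convergence in $N$ and $M$, observed in [21, Remark 3.4] by neglecting $C_{N,\mathcal X_M}$, thus holds uniformly over all backgrounds.

**Remark 3.3.** The centers must depend on the background. Given $\mathcal X_M$, let $0\ne\zeta\in\mathcal U$ vanish on it, and let $\mathcal Z_1=\operatorname{span}\{\zeta+\alpha\}$ with $\alpha>0$. The state $\zeta/\alpha$ produces zero data and has model error at most $\|1\|$, while its $L^2$ norm diverges as $\alpha\to0$.

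**Remark 3.4.** For $\delta=0$, the bound (10) is the same for all $\xi\le\xi_\star$. Letting $\xi\to0$ gives (11) for the original PBDW estimate. States outside $\mathcal V$ are also covered: for any $v\in\mathcal V$, we may count $u^{true}-v$ as noise. Then (11) holds with $|v|_N$ in place of $|u^{true}|_N$ and with $\delta+\sup_\Omega|u^{true}-v|$ in place of $\delta$.

#### 3.1.2. *Fixed-design regression*

**Proposition 3.5.** *The same sequence satisfies the following for all $M\ge N$. Let $|u^{true}|_N\le R$ with $R>0$, and let the $\epsilon_m$ be uncorrelated and centered, with variance at most $\sigma^2$. Then, for every $\xi\ge\xi_\star$,*
$$\mathbb E\|u^{true}-u^\star_\xi\|_0^2\le C\Big(\frac{M^2}{k^2}\,\xi R^2+\frac Nk\,\sigma^2+\frac{\xi^{-1/(2s)}}M\,\sigma^2\Big).\tag{12}$$
*Choose $\xi=\xi_\star$ if $M\le2N$, and $\xi=\xi_\star+(\sigma^2/(MR^2))^{2s/(2s+1)}$ otherwise. Then*
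$$\mathbb E\|u^{true}-u^\star_\xi\|_0^2\le C\Big(\frac Mk\,k^{-2s}R^2+\frac Nk\,\sigma^2+R^{\frac2{2s+1}}\Big(\frac{\sigma^2}M\Big)^{\frac{2s}{2s+1}}\Big).\tag{13}$$

### 3.2. Lower bounds

Fix $R,\delta,\sigma\ge0$. We define the minimax errors
$$E_{\rm sd}(\mathcal Z_N,M):=\inf_{x_1,\dots,x_M}\ \inf_{\hat u}\ \sup_{|u|_N\le R}\ \sup_{\max_m|\epsilon_m|\le\delta}\|u-\hat u(\mathbf y)\|_0,$$
$$E_{\rm fd}(\mathcal Z_N,M)^2:=\inf_{x_1,\dots,x_M}\ \inf_{\hat u}\ \sup_{|u|_N\le R}\ \mathbb E\|u-\hat u(\mathbf y)\|_0^2 .$$
Here $y_m=u(x_m)+\epsilon_m$, centers may be repeated, and $\hat u:\mathbb R^M\to L^2(\Omega)$ is any measurable map. In the second definition, the $\epsilon_m$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Proposition 3.6.** *For all $M\ge N\ge1$, with suprema over the $N$-dimensional subspaces of $C_c^\infty(\Omega)$,*
$$\sup_{\mathcal Z_N}E_{\rm sd}(\mathcal Z_N,M)\ge c\Big(\sqrt{\frac Mk}\;k^{-s}R+\frac M{k+\sqrt N}\,\delta\Big),\tag{14}$$
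$$\sup_{\mathcal Z_N}E_{\rm fd}(\mathcal Z_N,M)^2\ge c\Big(\frac Mk\,k^{-2s}R^2+\frac N{k+\sqrt N}\,\sigma^2+R^{\frac2{2s+1}}\Big(\frac{\sigma^2}M\Big)^{\frac{2s}{2s+1}}\Big).\tag{15}$$
*Moreover, both errors are at least $cM^{-s}R$ for every individual background.*

The proof is in Appendices A.3 and A.4.

**Remark 3.7.** For perfect measurements, the worst-case minimax error is therefore of order
$$M^{1/2}\,(M-N+1)^{-\tau/d-1/2}\,R\qquad\text{for all }M\ge N.$$
With noise, (11) and (13) are of optimal order whenever $k\ge\sqrt N$.

For $k<\sqrt N$, the coefficients of $\delta$ and $\sigma^2$ in the upper and lower bounds differ by a factor of order $\sqrt N/k$. This gap is tied to the open conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [14]: every real $n\times N$ matrix with orthonormal columns has an $N\times N$ submatrix whose inverse has norm at most $\sqrt n$. Applied to a fine discretization of $\Omega$, the conjecture would give $N$ points with $\|z\|_0^2\le2\sum_mz(x_m)^2$ on $\mathcal Z_N$. Hence the order of (14) at $M=N$, $R=0$ cannot be raised without refuting it.

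## 4. Sensor selection and model adaptation

### 4.1. Selection of the observation centers

By Proposition 2.2, it suffices to control $t_1$ and $\Phi$.

**Proposition 4.1.** *For every $\mathcal Z_N$ there is a sequence of distinct points such that $\mathcal X_N$ is unisolvent and, for all $M\ge N$, the operator $A_\star:=A_{\xi_\star}=k^{1-2s}P+Q_M$ satisfies*
$$t_1(A_\star)\le C\,\frac M{k^2},\qquad\Phi(A_\star)\le C\,\frac Mk.\tag{16}$$

The proof rests on two lemmas. The first selects $x_1,\dots,x_N$, and the second adds one center at a time. For integers $j\ge1$, set
$$\lambda_j:=j^{1-2s},\qquad\ell_j:=\frac{j^2}{N+j}.$$
Fix an integer $\Gamma\ge3+\int_0^\infty\log(1+2C_\star t^{-2s})\,dt$. The integral is finite because $s>1/2$.

**Lemma 4.2.** *Draw $(x_1,\dots,x_N)$ from the probability density $(\det\mathbb L)^2/N!$ on $\Omega^N$, where $\mathbb L_{m,n}=\zeta_n(x_m)$. With probability at least $2/5$, the set $\mathcal X_N$ is unisolvent and*
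$$F_j:=\prod_{i\ge1}\big(1+\ell_j\,t_i(\lambda_jP+Q_N)\big)\le e^{\Gamma j}\qquad\text{for all }j\ge1.\tag{17}$$

*Proof.* Expanding the determinants and using orthonormality shows that the density has integral one. Almost surely $\det\mathbb L\ne0$, so the points are distinct and unisolvent.

Fix $j$, and write $\lambda=\lambda_j$, $\ell=\ell_j$. For $n\ge1$, let $\mathbf v=(\zeta_1,\dots,\zeta_N,\psi_1,\dots,\psi_n)^T$. On the span of these functions, the quadratic form of $\lambda P+Q_N$ has the matrix
$$\mathbb H=\mathbb D+\sum_{m=1}^N\mathbf v(x_m)\mathbf v(x_m)^T,\qquad\mathbb D=\operatorname{diag}(0,\dots,0,\lambda/\nu_1,\dots,\lambda/\nu_n).$$
By (4) and density, the ordered eigenvalues of $\mathbb H^{-1}$ increase to the $t_i(\lambda P+Q_N)$ as $n\to\infty$. Thus $F^{(n)}:=\det(\mathbb H+\ell\mathbb I)/\det\mathbb H$ increases to $F_j$.

We have $\mathbb H=\mathbb S^T\mathbb S$, where $\mathbb S$ is block upper triangular with diagonal blocks $\mathbb L$ and $\operatorname{diag}(\sqrt{\lambda/\nu_i})$. Therefore
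$$\det\mathbb H=(\det\mathbb L)^2\prod_{i\le n}\lambda/\nu_i .$$
For any square matrix $\mathbb A$ we have $\det(\mathbb A+\mathbf v\mathbf v^T)=\det\mathbb A+\mathbf v^T\operatorname{adj}(\mathbb A)\mathbf v$. Since $\int_\Omega\mathbf v\mathbf v^T=\mathbb I$ and $|\Omega|=1$, it follows that
$$\int_\Omega\det\big(\mathbb A+t\mathbb I+\mathbf v(x)\mathbf v(x)^T\big)dx=(1+\partial_t)\det(\mathbb A+t\mathbb I).$$
In $\mathbb EF^{(n)}$, the factor $(\det\mathbb L)^2$ cancels. We extend the remaining nonnegative integrand to all of $\Omega^N$ and apply the last identity $N$ times. With $g(t)=t^N\prod_{i\le n}(1+t\nu_i/\lambda)$, we get
$$\mathbb EF^{(n)}\le\frac1{N!}\big[(1+\partial_t)^Ng\big](\ell)=\sum_{r=0}^N\frac{g^{(r)}(\ell)}{r!\,(N-r)!}.$$
The sum is the coefficient of $w^N$ in $e^wg(\ell+w)$, a power series with nonnegative coefficients. It is thus at most $w^{-N}e^wg(\ell+w)$ for any $w>0$. We take $w=j$ and use $N\ell/j\le j$, $\ell\le j$ and Lemma 2.1:
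$$\mathbb EF^{(n)}\le e^j\Big(1+\frac\ell j\Big)^N\prod_{i\le n}\Big(1+\frac{(\ell+j)\nu_i}\lambda\Big)\le e^{2j}\prod_{i\ge1}\big(1+2C_\star(i/j)^{-2s}\big)\le e^{(\Gamma-1)j}.$$
The last step compares the sum of the logarithms with the integral in the definition of $\Gamma$.

Monotone convergence and Markov's inequality give $\mathbb P(F_j>e^{\Gamma j})\le e^{-j}$. Finally, $\sum_{j\ge1}e^{-j}<3/5$. □

The next lemma is the lower barrier step of [3, Lemmas 3.4 and 3.5], with unit weights and with $B$ in place of the identity.

**Lemma 4.3.** *Let $A$ be coercive with $\Phi(A)\le\phi$, and let $\theta=1/(1+\phi)$. For all $x$ in a set of positive measure, the operator $A'=A-\theta B+K_x\otimes K_x$ is coercive and $\Phi(A')\le\phi$.*

*Proof.* Write $t_i=t_i(A)$. Since $\theta\sum_it_i<1$, the operator $\bar A=A-\theta B$ is coercive, and so is $A'$. By (5), the numbers $\bar t_i=t_i(\bar A)$ satisfy $\bar t_i=t_i+\theta t_i\bar t_i$. Hence
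$$D:=\Phi(\bar A)-\Phi(A)=\theta\sum_it_i\bar t_i .$$
The Sherman–Morrison formula gives
$$\Phi(A')=\Phi(A)+D-\frac{p(x)}{1+q(x)},\qquad p(x)=\|\bar A^{-1}K_x\|_0^2,\quad q(x)=(\bar A^{-1}K_x,K_x).$$
By the definition of $B$, we have $\int_\Omega p=\sum_i\bar t_i^{\,2}$ and $\int_\Omega q=\Phi(A)+D$. The Cauchy–Schwarz inequality gives $D^2\le\theta^2\Phi(A)\sum_it_i\bar t_i^{\,2}\le\theta\sum_it_i\bar t_i^{\,2}$. Consequently,
$$\int_\Omega p=\frac D\theta+\theta\sum_it_i\bar t_i^{\,2}\ge D(1+\phi+D)\ge D\int_\Omega(1+q).$$
Thus $p\ge D(1+q)$ on a set of positive measure. □

*Proof.* (Proposition 4.1) Fix $x_1,\dots,x_N$ as in Lemma 4.2. For $j=1,2,4,8,\dots$ in turn, we append a block of $4\Gamma j$ centers.

By (5), (17) and the inequality $t/(1+t)\le\log(1+t)$,
$$\Phi(\lambda_jP+Q_N+\ell_jB)\le\frac{\log F_j}{\ell_j}\le\frac{\Gamma j}{\ell_j}=:\phi_j,\qquad\phi_j=\Gamma\,\frac{N+j}j\ge1.$$
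Starting from this operator, we apply Lemma 4.3 with $\phi=\phi_j$ a total of $4\Gamma j$ times, each time choosing a point not used before. These points form block $j$. The final operator $\widetilde A_j$ is coercive, and $\Phi(\widetilde A_j)\le\phi_j$.

The multiple of $B$ subtracted along the way is $4\Gamma j/(1+\phi_j)\ge2\ell_j$. Hence, whenever $\mathcal X_M$ contains block $j$, we have $\lambda_jP+Q_M\ge\widetilde A_j+\ell_jB$, and so
$$t_1(\lambda_jP+Q_M)\le\frac{N+j}{j^2},\qquad\Phi(\lambda_jP+Q_M)\le\Gamma\,\frac{N+j}j.\tag{18}$$

Suppose that $k\ge8\Gamma$, and let $j$ be the largest power of two with $j\le k/(8\Gamma)$. The blocks up to $j$ contain $4\Gamma(2j-1)\le k-1=M-N$ points, so (18) applies. Since $k/(16\Gamma)<j\le k$, we have $A_\star\ge(16\Gamma)^{1-2s}(\lambda_jP+Q_M)$ and $N+j\le2M$. This proves (16).

If $k<8\Gamma$, then $A_\star\ge(8\Gamma)^{1-2s}(P+Q_N)$, and (16) follows from
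$$t_1(P+Q_N)\le\Phi(P+Q_N)\le F_1/\ell_1\le e^\Gamma(N+1).\qquad\square$$

### 4.2. Adaptive procedure

The model error enters our choice of $\xi$ only for random noise with $M>2N$. For Gaussian noise of known variance, a comparison rule of Goldenshluger–Lepski type removes this dependence without reserving sensors for validation.

For the integers $i\ge0$ with $n_i:=2^iN\le M$, define
$$\xi_i=\xi_\star+n_i^{-2s},\qquad u_i=u^\star_{\xi_i},\qquad v_i=\sigma\sqrt{\Phi(A_{\xi_i})}+\sigma\sqrt{n_i/M}.$$
Let $\hat\imath$ be the smallest minimizer of
$$\Psi_i:=2v_i+\max_{j\ge i}\big(\|u_j-u_i\|_0-2v_j\big)_+ .$$

**Proposition 4.4.** *Use the centers of Proposition 4.1, with $M>2N$ and independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. For every $u^{true}\in\mathcal V$, the estimate $u_{\hat\imath}$ satisfies (13) with $R=|u^{true}|_N$.*

The proof is in Appendix A.2.

## 5. Conclusions

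For any background space, one nested sequence of centers gives the APBDW estimate an explicit $L^2$ error bound for every $M\ge N$, with constants independent of the background. In the worst case over backgrounds, the dependence on the model error is optimal for all $M\ge N$. The dependence on deterministic or random noise is optimal once $M-N+1\ge\sqrt N$.

Two questions remain. The first is the order of the noise terms for $M-N+1<\sqrt N$. The second is the cost of the construction in a discrete setting, which we have neither analyzed nor tested numerically.

## Appendix A. Proofs of the error bounds

### A.1. Proof of the *a priori* bounds

We use the centers of Proposition 4.1.

*Proof.* (Proposition 3.1) Since $A_\xi\ge\min\{1,\xi/\xi_\star\}A_\star$, estimate (16) gives
$$t_1(A_\xi)\le C\max\{1,\xi_\star/\xi\}\,M/k^2.\tag{19}$$
Substituting in (8) proves (10). The choice $\xi=\xi_\star$ gives (11). □

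*Proof.* (Proposition 3.5) Let $\xi\ge\xi_\star$. If $M\le2N$, then $\Phi(A_\xi)\le\Phi(A_\star)\le CN/k$. If $M>2N$, then $k>M/2$, and (19) gives $A_\xi\ge cMB$. Since also $A_\xi\ge M\xi P$, we have $A_\xi\ge cM(B+\xi P)$, and (6) yields
$$\Phi(A_\xi)\le C\big(N+\xi^{-1/(2s)}\big)/M.\tag{20}$$
The mean squared error equals $\|b_\xi\|_0^2+\mathbb E\|w_\xi\|_0^2$, so (12) follows from (9) and (19).

For $M\le2N$, the inequality $\xi_\star\ge M^{-2s}$ gives $\xi_\star^{-1/(2s)}/M\le1\le2N/k$, which proves (13). For $M>2N$, we substitute the stated value of $\xi$ in (12) and use $M/k<2$. □

### A.2. Proof of the bound for the adaptive procedure

*Proof.* (Proposition 4.4) Since $k>M/2$, we have $n_i^{-2s}\le\xi_i\le Cn_i^{-2s}$. By (9), (19) and (20),
$$\|b_{\xi_i}\|_0\le\beta_i:=Cn_i^{-s}R,\qquad v_i^2\le C\sigma^2n_i/M.$$
The $\beta_i$ are nonincreasing and the $v_i$ are increasing.

By (8) with $u^{true}=0$, the quantity $\|w_{\xi_i}\|_0$ is a $C/\sqrt M$-Lipschitz function of the noise vector. Its mean is at most $\sigma\sqrt{\Phi(A_{\xi_i})}$. Gaussian concentration gives
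$$\mathbb P\big(\|w_{\xi_i}\|_0>v_i+t\big)\le\exp\big(-cn_i-cMt^2/\sigma^2\big),\qquad t\ge0.$$
Integrating in $t$ and summing over $i$, we find that $\Delta:=\max_i(\|w_{\xi_i}\|_0-v_i)_+$ satisfies $\mathbb E\Delta^2\le C\sigma^2/M$.

For every $i$ we have $\|u_i-u^{true}\|_0\le\beta_i+v_i+\Delta$. By monotonicity, $\Psi_i\le2(\beta_i+v_i+\Delta)$. The definition of $\Psi$ gives $\|u_i-u_j\|_0\le\Psi_i+\Psi_j$ for all $i,j$, and so $\|u_{\hat\imath}-u_i\|_0\le2\Psi_i$. Therefore $\|u_{\hat\imath}-u^{true}\|_0\le5(\beta_i+v_i+\Delta)$, and
$$\mathbb E\|u_{\hat\imath}-u^{true}\|_0^2\le C\min_i\big(n_i^{-2s}R^2+\sigma^2n_i/M\big).$$
We obtain (13) by choosing $n_i$ within a factor two of the point of $[N,M]$ closest to $(MR^2/\sigma^2)^{1/(2s+1)}$. □

### A.3. Preliminaries for the lower bounds

The next lemma collects two standard arguments; the second is Assouad's.

**Lemma A.1.** *Fix the centers and an estimator.*

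1. *If $|u|_N\le R$ and $\max_m|u(x_m)|\le\delta$, the worst-case error for deterministic noise is at least $\|u\|_0$. If moreover $u$ vanishes at all centers, the worst-case mean squared error for Gaussian noise is at least $\|u\|_0^2$.*
2. *Let $f_1,\dots,f_n\in\mathcal V$ be $L^2$-orthogonal, with $\sum_mf_i(x_m)^2\le\sigma^2$ for each $i$ and $|\sum_i\pm f_i|_N\le R$ for all signs. Then the worst-case mean squared error is at least $\frac17\sum_i\|f_i\|_0^2$.*

*Proof.* In statement 1, the states $u$ and $-u$ admit the same data or, respectively, the same distribution of data.

For statement 2, draw the signs independently and uniformly, and estimate the $i$-th one by the sign of $\int_\Omega\hat uf_i$. By orthogonality, each wrong sign contributes at least $\|f_i\|_0^2$ to the squared error. Given the other signs, the two possible means of $\mathbf y$ are at distance at most $2\sigma$. Any test between them errs with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. □

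By statement 1, both worst-case errors are infinite for centers that are not unisolvent. We may thus assume unisolvence. Centers are counted with multiplicity.

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. To *place $n$ bumps* in a cube $S$, we divide $S$ into $\lceil n^{1/d}\rceil^d$ equal subcubes and rescale $\chi$ to $n$ of them. The bumps have disjoint supports. Each equals one on a cube, its *core*, of volume at least $4^{-d}|S|/n$.

We write $\chi_1,\dots,\chi_n$ for $n$ bumps placed in a fixed cube of $\Omega$. They satisfy
$$\|\chi_i\|_0^2\ge\frac cn,\qquad\Big\|\sum_ia_i\chi_i\Big\|\le Cn^s\quad\text{if }\max_i|a_i|\le1.\tag{21}$$
The second bound follows by differentiation for integer Sobolev orders, and by the interpolation inequality for the others.

We write $|\cdot|_p$ for the $\ell^p$ norm of a vector.

**Lemma A.2.** *There are absolute constants $C_1\ge2$, $C_2$ and $N_0$ such that, for $N\ge N_0$ and any integer $r$ with $C_1\sqrt N\le r\le N/2$, some matrix $\mathbb G\in\mathbb R^{2N\times N}$ has the following properties.*

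1. *$|\mathbb G\mathbf z|_2\ge\frac14\sqrt N\,|\mathbf z|_2$ for all $\mathbf z$.*
2. *$|\mathbf a|_2\le C_2N^{-1/2}|\mathbf a|_1$ for all $\mathbf a\in\ker\mathbb G^T$.*
3. *Every $N\times N$ submatrix has at least $r$ singular values not exceeding $C_2r/\sqrt N$.*

*Proof.* Let $\mathbb G$ have independent standard Gaussian entries. We check that each property holds with probability tending to one as $N\to\infty$, uniformly in $r$.

The smallest singular value of $\mathbb G$ is at least $\sqrt{2N}-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ [7, Theorem II.13]. This gives property 1.

The kernel of $\mathbb G^T$ is a uniformly distributed $N$-dimensional subspace of $\mathbb R^{2N}$. By Kashin's theorem [19, Chapter 6], such a subspace has property 2 with probability tending to one.

Szarek [20, Theorem 1.2] proved that, for $r\le N/2$, the $r$-th smallest singular value of a standard Gaussian $N\times N$ matrix exceeds $C_2r/\sqrt N$ with probability at most $C_0e^{-c_0r^2}$, with absolute constants. There are at most $4^N$ submatrices. If $c_0C_1^2\ge2$, property 3 thus fails with probability at most $C_0\,4^Ne^{-2N}$. □

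### A.4. Proof of the lower bounds

*Proof.* (Proposition 3.6) It suffices to obtain each term separately, possibly with different backgrounds.

*Step 1: the model error for an arbitrary background.* Among $2M$ bumps, at least $M$ vanish at all centers. By (21) and Lemma A.1, their sum multiplied by $cRM^{-s}$ shows that both errors are at least $cRM^{-s}$. If $N<2k$, then $M<3k$, and this gives the first terms of (14) and (15).

*Step 2: the model error for $N\ge2k$.* Take $2k$ bumps $\chi_i$, and write $N=\sum_{i=1}^{2k}N_i$ with integers $N_i\ge\lfloor N/(2k)\rfloor\ge N/(4k)$. In the core of $\chi_i$, place $N_i+1$ bumps $\varphi_{i,0},\dots,\varphi_{i,N_i}$. They satisfy $\|\varphi_{i,l}\|_0^2\ge c/(kN_i)$. Define the $N$-dimensional space
$$\mathcal Z_N=\Big\{\sum_{i,l}a_{i,l}\,\varphi_{i,l}:\ \sum_la_{i,l}=0\text{ for every }i\Big\}.$$

For unisolvent centers, the support of $\chi_i$ contains at least $N_i$ centers. Since $M=N+k-1$, it contains exactly $N_i$ centers for at least $k$ indices $i$.

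Fix such an index. Two of the $\varphi_{i,l}$ cannot both vanish at all centers, because their difference lies in $\mathcal Z_N$. After relabelling, therefore, $\varphi_{i,0}$ vanishes at all centers, and each $\varphi_{i,l}$ with $l\ge1$ is positive at exactly one center $x_{i,l}$. These are all the centers in the support of $\chi_i$, and $\chi_i(x_{i,l})=1$. The function
$$g_i=\chi_i+\sum_{l=1}^{N_i}\frac{\varphi_{i,0}-\varphi_{i,l}}{\varphi_{i,l}(x_{i,l})}$$
thus vanishes at every center, and $g_i-\chi_i\in\mathcal Z_N$. On the support of $\varphi_{i,0}$ we have $g_i\ge N_i\varphi_{i,0}$, so $\|g_i\|_0^2\ge cN_i/k\ge cN/k^2$.

Let $u$ be the sum of $k$ such functions, which have disjoint supports. Then $\|u\|_0^2\ge cN/k\ge cM/k$, and $|u|_N\le Ck^s$ by (21). Lemma A.1 applied to $cRk^{-s}u$ gives the first terms of (14) and (15).

*Step 3: the noise terms when $k+\sqrt N$ is comparable to $M$.* Let $\mathcal Z_N$ be spanned by $N$ bumps. The state $\delta\sum_i\chi_i$ gives $E_{\rm sd}\ge c\delta$. At least $N/2$ of the supports contain at most $2M/N$ centers each. Lemma A.1 with $f_i=\sigma\sqrt{N/(2M)}\,\chi_i$ for these bumps gives $E_{\rm fd}^2\ge c\sigma^2N/M$.

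Set $r=\lceil C_1(k+\sqrt N)\rceil$, and let $c_1\le1/2$ be a small absolute constant, fixed in Step 4. If $r>c_1N$, then $M\le C(k+\sqrt N)$, and we have obtained the second terms of (14) and (15).

*Step 4: the noise terms for $r\le c_1N$.* Here $M\le2N$, and $N\ge N_0$ if $c_1$ is small enough. Take $\mathbb G$ from Lemma A.2 and $2N$ bumps. Let $\mathcal Z_N$ consist of the functions
$$z=\sum_{i=1}^{2N}(\mathbb G\mathbf z)_i\,\chi_i,\qquad\mathbf z\in\mathbb R^N.$$
By property 1 and (21), $\|z\|_0\ge c|\mathbf z|_2$.

For each center there are an index $i(m)$ and a number $\alpha_m\in[0,1]$ such that $z(x_m)=\alpha_m(\mathbb G\mathbf z)_{i(m)}$ for all $\mathbf z$. Let $T=\{i(1),\dots,i(M)\}$, and let $\mathbb G_T$ consist of the corresponding rows. By unisolvence, $\mathbb G_T$ has rank $N$.

Choose $N$ centers with distinct indices and apply property 3 to their rows. In the resulting $r$-dimensional singular subspace, impose $(\mathbb G\mathbf z)_{i(m)}=0$ for the other $k-1$ centers. We obtain a subspace $E$ of dimension at least $r-k+1\ge r/2$ such that
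$$\sum_{m=1}^M(\mathbb G\mathbf z)_{i(m)}^2\le C_2^2\,\frac{r^2}N\,|\mathbf z|_2^2,\qquad\mathbf z\in E.\tag{22}$$

The functions associated with $E$ satisfy $\sum_mz(x_m)^2\le C(r^2/N)\|z\|_0^2$. Take an $L^2$-orthogonal basis of their space with $\|f_i\|_0^2=\sigma^2N/(Cr^2)$. Lemma A.1 gives $E_{\rm fd}^2\ge c\sigma^2N/r$, which is the second term of (15).

For deterministic noise, fix $\mathbf e\in E$ with $|\mathbf e|_2=1$. By linear programming duality,
$$\max\{\mathbf e\cdot\mathbf z:\ |\mathbb G_T\mathbf z|_\infty\le1\}=\min\{|\mathbf a|_1:\ \operatorname{supp}\mathbf a\subset T,\ \mathbb G^T\mathbf a=\mathbf e\}.\tag{23}$$
Let $\mathbf a$ be a minimizer. By (22),
$$1=\mathbf a\cdot\mathbb G\mathbf e\le C_2\,rN^{-1/2}|\mathbf a|_2 .$$
Split $\mathbf a=\mathbf a'+\mathbf a''$ with $\mathbf a'\in\ker\mathbb G^T$ and $\mathbf a''$ in the range of $\mathbb G$. Property 1 gives $|\mathbf a''|_2\le4/\sqrt N$, and hence $|\mathbf a''|_1\le4\sqrt2$. Property 2 then gives
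$$|\mathbf a|_2\le N^{-1/2}\big(C_2|\mathbf a|_1+4\sqrt2\,C_2+4\big).$$
The last two displays yield $|\mathbf a|_1\ge N/(2C_2^2r)$, provided that $c_1$ is small enough.

A maximizer in (23) therefore defines $z\in\mathcal Z_N$ with $\max_m|z(x_m)|\le1$ and $\|z\|_0\ge cN/r$. Lemma A.1 applied to $\delta z$ gives the second term of (14).

*Step 5: the last term of (15).* We may assume $\sigma>0$. If $R^2\le\sigma^2/M$, this term is at most $\sigma^2/M$, and Step 3 applies.

Otherwise, take any background and $n=\lceil(MR^2/\sigma^2)^{1/(2s+1)}\rceil$ bumps. At least $n/2$ of their supports contain at most $2M/n$ centers each. For these bumps set $f_i=cRn^{-s}\chi_i$. For small $c$, the hypotheses of Lemma A.1 hold, by (21) and because $MR^2n^{-2s-1}\le\sigma^2$. Hence
$$E_{\rm fd}^2\ge cR^2n^{-2s}\ge cR^{\frac2{2s+1}}\Big(\frac{\sigma^2}M\Big)^{\frac{2s}{2s+1}}.\qquad\square$$
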